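# Existence of Equilibria Via Improvement Sets

Claude

*Autonomous unpublished manuscript*

**Abstract** A player with vector payoffs and improvement set $E$ deviates whenever a change of strategy adds an element of $E$ to the expected payoff. We determine when mixed equilibria always exist. For an arbitrary subset $E$ of a Banach space, every game with compact metric strategy spaces and continuous payoffs has an equilibrium if and only if each relatively compact subset of $E$ admits a strictly positive continuous linear functional. Otherwise some two-player game does not even have a coarse correlated equilibrium. In finite dimensions, the failure of the condition produces an open set of finite games without mixed equilibria. We also treat semialgebraic improvement sets that vary with the payoff. If opponents with scalar payoffs are admitted, the exact condition is then that the functionals can be chosen, on bounded sets, with compact graph.

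**Keywords** Improvement sets · Multicriteria games · Existence of equilibria · Linear scalarization · Nontransitive preferences

**Mathematics Subject Classification** 91A10 · 90C29

## 1 Introduction

When a decision is judged by several criteria, one must say which changes of the outcome count as improvements. Chicco, Mignanego, Pusillo and Tijs [2] collected these changes in an improvement set $E$, and called a point $a\in A$ $E$-optimal if $(a+E)\cap A=\emptyset$. Pusillo and Tijs [3] carried the notion over to games with vector payoffs.

Chicco and Rossi [1, Theorem 4.1] proved that every nonempty closed upper-bounded subset of $\mathbb R^n$ has an $E$-optimal point, provided that some vector $p$ with positive components satisfies $\langle p,e\rangle>0$ for all $e\in E$. They mention games as a motivation, and they ask for existence results for arbitrary order sets, as in [4], in finite and infinite dimensions. Recent results on optimal points when $\inf_E p>0$ can be found in [5].

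A single decision maker with a compact feasible set does not need such a price $p$: the lexicographic order has none. We show that, as soon as there are two decision makers, a local form of this hypothesis is necessary as well as sufficient.

Sufficient conditions for equilibria have a long history. Shapley [6] introduced linear scalarization for the Pareto order, and Aumann [7] and Bade [8] studied incomplete preferences. Shafer and Sonnenschein [9] dispensed with transitivity, and Reny [10] weakened continuity. On the negative side, Fishburn [11] gave a lexicographic game without equilibrium, and Crawford [12] showed that equilibria may fail without quasiconcavity. Tian [13] characterized existence in one given game by a recursive transfer condition. Our question is which preferences guarantee an equilibrium in all games. To our knowledge it has not been answered for nonconvex order sets. The results are the following.

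- For an arbitrary subset $E$ of a Banach space, all continuous games on compact metric strategy spaces have an equilibrium iff every relatively compact subset of $E$ has a price. Allowing correlation does not change the answer (Theorem 4.2).
- In finite dimensions, for two or more players with arbitrary nonempty order sets, all finite games have an equilibrium iff each order set satisfies this condition. Generic existence is no weaker (Theorem 4.3). For an improvement set of $\mathbb R^n$ shared by the players, one family of $n\times n$ zero-sum games is already a complete test (Theorem 4.1).
- For a semialgebraic order set that varies with the payoff, and with scalar opponents admitted, existence in all games is equivalent to the existence of price fields with compact graph (Theorem 5.1).

The counterexamples grow out of Fishburn's idea of forcing a player to randomize. The new point is that one can build a game in which, at every profile, some player can move the payoff throughout a half-ball. A bounded set without a price meets every sufficiently large half-ball.

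The article is organized as follows. Section 2 contains the definitions and Sect. 3 the price condition. Section 4 treats fixed order sets and Sect. 5 variable ones. Open questions and conclusions occupy Sects. 6 and 7.

## 2 Definitions and Preliminary Results

All Banach spaces are real. In $\mathbb R^n$, we write $B$ for the closed Euclidean unit ball, $\mathbf e_j$ for the unit vectors, $\mathbf 1=(1,\dots,1)$, and $\geqq$ for the componentwise order. The set of finite nonnegative combinations of elements of $F$ is $\operatorname{cone}F$. The set of Borel probability measures on $S$ is $\Delta(S)$.

**Definition 2.1** An *order set* is any subset $E$ of a Banach space. An order set $E\subset\mathbb R^n$ is an *improvement set* iff $0\notin E$ and $E+\mathbb R^n_+=E$.

**Definition 2.2** A *game* has finitely many players. Player $i$ has a nonempty compact metric strategy space $S_i$ and a continuous payoff $u_i:S=\prod_jS_j\to V_i$, where $V_i$ is a Banach space. The game is *finite* iff all $S_i$ are finite. For $\mu\in\Delta(S)$, put $u_i(\mu)=\int u_i\,d\mu$, and let $\mu_{-i}$ be the marginal on the strategies of the other players. The *gain set* of player $i$ is the compact convex set
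$$Q_i(\mu)=\{u_i(\tau\otimes\mu_{-i})-u_i(\mu):\tau\in\Delta(S_i)\}.$$

**Definition 2.3** Let player $i$ use the order set $E_i\subset V_i$. We call $\mu$ a *coarse correlated equilibrium* iff $Q_i(\mu)\cap E_i=\emptyset$ for every $i$. It is an *equilibrium* iff, in addition, it is a product measure. A player is *ordinary* iff $V_i=\mathbb R$ and $E_i=(0,+\infty)$.

Thus, at an equilibrium, each payoff is $E_i$-optimal among those that the player can reach. For ordinary players we recover the notions of Nash and of Moulin and Vial [14].

In our games, a player will earn a positive scalar budget $h$ and spend it on a vector $z$ of a convex set. The next lemma says that a surplus $\theta$ in the budget can be spent in any direction.

**Lemma 2.1** *Let $Z$ be compact and convex, let $h:S\to(0,+\infty)$ and $z:S\to Z$ be continuous, and put $\omega=\int h\,d\mu$. Then, for every $\theta\ge0$,*
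$$(\omega+\theta)Z-\int hz\,d\mu\ \supset\ \theta Z .$$

*Proof* We have $\int hz\,d\mu\in\omega Z$ and $\omega Z+\theta Z=(\omega+\theta)Z$. □

**Lemma 2.2** *Let $x,y$ be probability vectors in $\mathbb R^N$ with $\max x-\min y<1/(2N^2)$. Then all their components exceed $1/(2N)$.*

*Proof* Since $\max x\ge 1/N\ge\min y$, we have $\min y>1/N-1/(2N^2)$ and $\max x<1/N+1/(2N^2)$. It remains to use $x_j\ge1-(N-1)\max x$. □

## 3 Improvement Sets and Prices

**Definition 3.1** A *price* for $F\subset V$ is a functional $p\in V^*$ with $p(f)>0$ for all $f\in F$. An order set is *locally priced* iff each of its relatively compact subsets has a price.

The following separation argument is classical.

**Lemma 3.1** *A separable set $F$ has no price iff $-e\in\operatorname{cl}(\operatorname{cone}F)$ for some $e\in F$.*

*Proof* Such an $e$ clearly excludes a price. If there is none, then for each $e\in F$ we can find $p_e$ of norm one with $p_e\ge0$ on $F$ and $p_e(e)>0$. Countably many of the open sets $\{p_e>0\}$ cover $F$. The sum of the corresponding functionals, with weights $2^{-k}$, is a price. □

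**Proposition 3.1**

(i) *An open set $E$ is locally priced iff $0\notin\operatorname{conv}E$. The same holds for a closed set $E\subset\mathbb R^n$.*

(ii) *A separable convex set $E$ is locally priced iff it has a price.*

*Proof* (i) The condition is clearly necessary. For sufficiency, separate $0$ from the open set $\operatorname{conv}E$ in the first case, and from the compact sets $\operatorname{conv}(E\cap rB)$ in the second.

(ii) If $E$ has no price, Lemma 3.1 gives $e,f_k\in E$ and $t_k\ge0$ with $t_kf_k\to-e$. The points $(t_kf_k+e/2)/(t_k+1/2)$ belong to $E$. Together with $e$, they form a relatively compact set without a price. □

**Example 3.1** The improvement set $(\mathbb R^2_+\setminus\{0\})\cup\{x:x_1\ge1\}$ has no price. It is locally priced, since $(1,\varepsilon)$ is a price for any given bounded part when $\varepsilon>0$ is small. The lexicographic set $\{x_1>0\}\cup\{x_1=0,\ x_2>0\}$ is not locally priced.

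The sufficiency of prices is Shapley's argument [6].

**Proposition 3.2** *If every $E_i$ is locally priced, then every game has an equilibrium.*

*Proof* The closed convex hull $C_i$ of $u_i(S)$ is compact. Let $p_i$ be a price for $E_i\cap(C_i-C_i)$. By Glicksberg's theorem [15], the game with the continuous scalar payoffs $p_i\circ u_i$ has a mixed Nash equilibrium $\mu$. Since $p_i\le0$ on $Q_i(\mu)\subset C_i-C_i$, the set $Q_i(\mu)$ misses $E_i$. □

## 4 Existence of $E$-Equilibria

We begin in the setting of [1], where free disposal allows a very small test game.

**Theorem 4.1** *Let $E$ be an improvement set of $\mathbb R^n$, used by both players. For $\lambda>0$, consider the zero-sum game*
$$u_1(j,k)=-u_2(j,k)=\lambda(\mathbf e_j-\mathbf e_k-8n^2\delta_{jk}\mathbf 1),\qquad j,k\in\{1,\dots,n\}.$$
*If $E$ is not locally priced, then for all large $\lambda$ this game has no coarse correlated equilibrium.*

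*Proof* Let $F\subset E\cap[-r,r]^n$ have no price, with $r>0$. Let $\lambda\ge4nr$ and $R=8n^2$. Given $\mu$, denote its marginals by $x,y$, and put $v=\mu(j=k)$. The gains from deviations to $x'$ and $y'$ are, respectively,
$$\lambda\big(x'-x+R(v-\langle x',y\rangle)\mathbf 1\big),\qquad \lambda\big(y'-y+R(\langle x,y'\rangle-v)\mathbf 1\big).$$

Suppose that $\max x-\min y\ge1/(2n^2)$. Then one of the numbers $v-\min y$ and $\max x-v$ is at least $1/(4n^2)$. The corresponding player has a gain $\geqq\lambda\mathbf 1$. This gain dominates every element of $F$, so it lies in $E$.

Otherwise Lemma 2.2 applies. Both $x+t$ and $y+t$ are then probability vectors whenever $\sum t_j=0$ and $\|t\|_\infty\le1/(2n)$. Choose player 1 and $c=-Ry$ if $v\ge\langle x,y\rangle$. Choose player 2 and $c=Rx$ if not. For each such $t$, the chosen player has a gain $\geqq\lambda(t+\langle c,t\rangle\mathbf 1)$.

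Let $m(f)$ be the mean of the components of $f$. The linear functional $p(f)=m(f)-\langle c,f-m(f)\mathbf 1\rangle$ is not a price for $F$, so $p(f)\le0$ for some $f\in F$. With $t=(f-m(f)\mathbf 1)/\lambda$ we obtain a gain $\geqq f-p(f)\mathbf 1\geqq f$, which again lies in $E$. □

For an arbitrary subset of a Banach space, neither free disposal nor coordinates are available. We replace the former by Lemma 2.1 and the latter by a lifting.

Given positive integers $n_l$ $(l\ge1)$, let $A_l$ and $A_l^*$ be the unit balls of $\mathbb R^{n_l}$ for $\|\cdot\|_1$ and $\|\cdot\|_\infty$. Consider the compact metrizable products $A=\prod_lA_l$ and $A^*=\prod_lA_l^*$. They carry the continuous pairing
$$[a,\beta]=\sum_{l\ge1}2^{-l}\langle a_l,\beta_l\rangle\in[-1,1].$$

**Lemma 4.1** *Let $F\subset V$ be relatively compact and without a price. There exist integers $n_l$, linear maps $T_l:\mathbb R^{n_l}\to V$ with $\|T_la\|\le C4^{-l}\|a\|_1$ for some constant $C$, and a set $\tilde F\subset\frac12A$, such that, with $Ta=\sum_lT_la_l$:*

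(i) $T\tilde F\subset F$;

(ii) *for every $\beta\in A^*$ there is $\tilde f\in\tilde F$ with $[\tilde f,\beta]\le0$.*

*Proof* Take $e$ from Lemma 3.1. For each $k\ge1$, approximate $-2e$ by an element of $\operatorname{cone}F$ and add $e$ to that element. This gives finitely many $f_{kj}\in F$ and $\lambda_{kj}>0$ with
$$\eta_k:=e+\sum_j\lambda_{kj}f_{kj},\qquad\|\eta_k\|\le k^{-2},\qquad\Lambda_k:=\sum_j\lambda_{kj}\ge1 .$$
The set $D=F\cup\{k\eta_k:k\ge1\}$ is relatively compact.

We decompose $D$ as in Grothendieck's description of compact sets [16, Proposition 1.e.2]. Put $\nu_0=0$. For $l\ge1$, choose a map $\nu_l:D\to D$ with finite range and $\|x-\nu_l(x)\|\le4^{-l}$. The set $D_l=\{\nu_l(x)-\nu_{l-1}(x):x\in D\}$ is finite, and its elements have norm at most $5\cdot4^{-l}$ when $l\ge2$.

Index the coordinates of $\mathbb R^{n_l}$ by $D_l$, and set $T_l\mathbf e_d=8d$. For $x\in D$, let $\hat x$ have $l$-th block $\frac18\mathbf e_{\nu_l(x)-\nu_{l-1}(x)}$. Then $\hat x\in\frac18A$ and $T\hat x=x$.

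The map $x\mapsto\hat x$ is not linear, and we correct it by
$$h_k=\Lambda_k^{-1}\Big(k^{-1}\widehat{k\eta_k}-\hat e-\sum_j\lambda_{kj}\hat f_{kj}\Big).$$
We have $h_k\in\frac38A$ and $Th_k=0$. Let $\tilde F$ consist of $\hat e$ and all the points $\tilde f_{kj}=\hat f_{kj}+h_k$. Then $\tilde F\subset\frac12A$ and (i) holds. Moreover,
$$\hat e+\sum_j\lambda_{kj}\tilde f_{kj}=k^{-1}\widehat{k\eta_k}.$$
If $[\cdot,\beta]$ were positive on $\tilde F$, we would get $0<[\hat e,\beta]\le1/(8k)$ for every $k$, which is impossible. □

**Theorem 4.2** *For an arbitrary subset $E$ of a Banach space $V$, the following are equivalent.*

(a) *$E$ is locally priced.*

(b) *Every game in which each player uses $E$ or is ordinary has an equilibrium.*

(c) *Every two-player game in which both players use $E$ has a coarse correlated equilibrium.*

(d) *Every two-player game in which one player uses $E$ and the other is ordinary has a coarse correlated equilibrium.*

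*Proof* Proposition 3.2 gives (a) ⇒ (b), and (b) implies (c) and (d). Suppose that (a) fails, and apply Lemma 4.1 to a relatively compact $F\subset E$ without a price. Put
$$Z=\operatorname{cl}\operatorname{conv}\bigcup_{l\ge1}2^{l+2}T_l(A_l).$$
The sets in this union are compact and shrink to $0$. Hence $Z$ is compact, and it contains $0$.

Both players have the strategy space $A\times A^*\times Z$. Player 1 chooses $(a,\alpha,z)$ and player 2 chooses $(b,\beta,w)$. Define
$$\Theta=[b,\alpha]-[a,\beta],\qquad u_1=Ta+(3+\Theta)z,\qquad u_2=Tb+(3-\Theta)w .$$
This is a symmetric game with continuous payoffs.

Fix any $\mu\in\Delta(S)$. Let $\bar a,\bar\alpha,\bar b,\bar\beta$ be the means under $\mu$, and put $v=\int\Theta\,d\mu$. Set
$$I=\{l:\|\bar a_l\|_1>\tfrac12\ \text{ or }\ \|\bar b_l\|_1>\tfrac12\},\qquad\gamma=\sum_{l\in I}2^{-l}.$$
Let $a^0,\alpha^0,b^0,\beta^0$ agree with the respective means in the blocks $l\notin I$. For $l\in I$, put
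$$a^0_l=b^0_l=0,\qquad\alpha^0_l=\operatorname{sign}\bar b_l,\qquad\beta^0_l=\operatorname{sign}\bar a_l ,$$
with signs taken componentwise. By switching to these choices, the two players change their expected budgets $3\pm\Theta$ by
$$\theta_1=[\bar b,\alpha^0]-[a^0,\bar\beta]-v,\qquad\theta_2=[\bar a,\beta^0]-[b^0,\bar\alpha]+v .$$
In the sum, the blocks outside $I$ cancel, and we find
$$\theta_1+\theta_2=\sum_{l\in I}2^{-l}\big(\|\bar a_l\|_1+\|\bar b_l\|_1\big)\ge\gamma/2. \tag{1}$$
By symmetry we may assume that $\theta_1\ge\gamma/4$.

Choose $\tilde f\in\tilde F$ with $[\tilde f,\bar\beta]\le0$. Since $a^0$ and $\tilde f$ lie in $\frac12A$, player 1 may deviate to $(a^0+\tilde f,\alpha^0,z')$ with any $z'\in Z$. The expected budget then rises by
$$\theta=\theta_1-[\tilde f,\bar\beta]\ge\gamma/4 .$$
By Lemma 2.1,
$$Q_1(\mu)\supset T\tilde f-\sum_{l\in I}T_l\bar a_l+\theta Z .$$
Now $T_l\bar a_l\in2^{-l-2}Z$, and $Z$ is closed and convex. Therefore $\sum_{l\in I}T_l\bar a_l\in(\gamma/4)Z\subset\theta Z$. It follows that $T\tilde f\in Q_1(\mu)\cap E$. Since $\mu$ was arbitrary, (c) fails.

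Finally, make player 2 ordinary, with payoff $-\Theta$. At a coarse correlated equilibrium we would have $\theta_2\le0$, hence $\theta_1\ge\gamma/2$ by (1). The same deviation of player 1 gives a contradiction, so (d) fails. □

We turn to finite games in which the players use different order sets. Games with given finite strategy sets and finite dimensional payoff spaces are regarded as points of a Euclidean space. The next lemma does not refer to any order set.

**Lemma 4.2** *Let $n_1,n_2\ge1$. There exist $\rho>0$, finite sets $S_1,S_2$, and a nonempty open set of games on $S_1\times S_2$ with payoffs in $\mathbb R^{n_1}$ and $\mathbb R^{n_2}$, with the following property. In each of these games and at each product measure $\mu$, either $Q_2(\mu)\supset\rho B$, or there is a unit vector $p$ with*
$$Q_1(\mu)\supset\{f\in\rho B:\langle p,f\rangle\le0\}.$$

*Proof* Put $n=n_1$, $N=2n^2+1$ and $R=16N^2\sqrt{\max(n_1,n_2)}$. Choose $a_1,\dots,a_N\in B\subset\mathbb R^n$ so that any $n+1$ of them are affinely independent. There is $c\in(0,\frac12]$ such that
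$$\Big|\sum_jt_ja_j\Big|\ge2c\|t\|_1 \tag{2}$$
whenever $\sum t_j=0$ and $t$ has at most $n+1$ nonzero components.

Let $Z_i$ be the set of the vectors $\pm\mathbf e_l$ of $\mathbb R^{n_i}$. Its convex hull $C_i$ contains $n_i^{-1/2}B$. On the strategy sets $S_i=\{1,\dots,N\}\times Z_i$, with elements $(j,z)$ and $(k,w)$, define
$$u_1^0=a_j+R(2-\delta_{jk})z,\qquad u_2^0=R(1+\delta_{jk})w .$$
Consider any game whose payoff vectors are at distance less than $c$ from these. Its gain sets $Q_i$ are within Hausdorff distance $1$ of the unperturbed ones $Q_i^0$. Comparing support functions, we see that if $Q_i^0$ contains a ball of radius $2$, then $Q_i$ contains the concentric ball of radius $1$.

Fix $\mu=\sigma_1\otimes\sigma_2$. Let $x,y$ be the distributions of $j,k$, and put $v=\langle x,y\rangle$. Lemma 2.1 gives
$$Q_1^0\supset d+R(v-\min y)C_1,\qquad Q_2^0\supset R(\max x-v)C_2$$
for some $d$ with $|d|\le2$. If $\max x-\min y\ge1/(2N^2)$, one of the sets $Q_i^0$ contains $2B$. Then $Q_i\supset B$, and we are done.

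Otherwise Lemma 2.2 shows that, for each $j$, some $z\in Z_1$ satisfies $\sigma_1(j,z)\ge\kappa:=1/(4nN)$. Since $N>2n\cdot n$, a single $z$ serves a set $J$ of $n+1$ indices. Choose an $(n-1)$-dimensional subspace $W$ of
$$\Big\{t\in\mathbb R^J:\sum_j t_j=0,\ \sum_j t_jy_j=0\Big\}.$$
For $t\in W$ with $\|t\|_1\le\kappa$, player 1 may add $t_j$ to the probability of $(j,z)$ for each $j\in J$. The resulting gain $Lt$ is linear in $t$ and differs from $\sum t_ja_j$ by at most $c\|t\|_1$. By (2), $|Lt|\ge c\|t\|_1$. Hence $LW$ is a hyperplane $p^\perp$, with $|p|=1$, and
$$Q_1\supset p^\perp\cap c\kappa B .$$

The set $Q_1^0$ contains a translate of $RC_1$, so $Q_1$ contains a ball of radius $1$. Changing the sign of $p$ if necessary, we find $g\in Q_1$ with $\langle p,g\rangle\le-1$. Also $|g|\le M:=4R+3$.

Put $\rho=c\kappa/(2M+2)$. Every $f\in\rho B$ with $\langle p,f\rangle\le0$ can be written as $f=sg+h$, where $0\le s\le\rho\le\frac12$, $h\in p^\perp$ and $|h|\le c\kappa/2$. Thus $f$ is a convex combination of $g$ and $h/(1-s)$, both of which lie in $Q_1$. □

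**Theorem 4.3** *Let $m\ge2$, and let $E_i\subset\mathbb R^{n_i}$ $(i=1,\dots,m)$ be arbitrary nonempty sets. The following are equivalent.*

(a) *Every $E_i$ is locally priced.*

(b) *Every finite $m$-player game with these order sets has an equilibrium.*

(c) *For every choice of finite strategy sets, the games having an equilibrium are dense.*

*Proof* Only (c) ⇒ (a) remains to be proved. Suppose that, say, $E_1$ is not locally priced. Choose $r>0$ so large that $E_1\cap rB$ has no price and $E_2\cap rB\ne\emptyset$. Multiply the games of Lemma 4.2 by $r/\rho$, and give each further player a single strategy and an arbitrary payoff.

We obtain a nonempty open set of games. In each of them, at every product measure, either $Q_2$ meets $E_2$, or $Q_1$ contains a set $\{f\in rB:\langle p,f\rangle\le0\}$. The latter meets $E_1$, because $p$ is not a price for $E_1\cap rB$. □

**Remark 4.1** (i) Theorem 4.3 covers the case $E_2=[\varepsilon,+\infty)$. An opponent who only optimizes approximately does not restore existence.

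(ii) In infinite dimensions, neither finite games nor one-player problems detect the condition of Theorem 4.2. In $L^2[0,1]$, let $E=\{f_s:0\le s\le1\}$, where $f_s(t)=\chi_{[s,1]}(t)-t$. This set is compact and $\int_0^1f_s\,ds=0$, so it has no price. Hence some two-player game has no coarse correlated equilibrium.

On the other hand, the $f_s$ are linearly independent. Every finite game therefore has an equilibrium, by Proposition 3.2 applied in the span of its payoffs. Moreover, by Roth's theorem [17], the sums $f_{s_1}+\dots+f_{s_N}$ are unbounded in $L^2$ for every infinite sequence $(s_k)$. A bounded set thus contains no infinite chain of improvements, so it has an $E$-optimal point if it is nonempty.

## 5 The Case of Variable Improvement Sets

We now let the order set depend on the current payoff. A *variable order set* is a map $x\mapsto E(x)\subset\mathbb R^n$, $x\in\mathbb R^n$. For a player who uses it, the equilibrium condition is
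$$Q_i(\mu)\cap E(u_i(\mu))=\emptyset .$$
Every binary relation $\succ$ on $\mathbb R^n$ has this form, with $E(x)=\{e:x+e\succ x\}$. We call $E(\cdot)$ *semialgebraic* iff its graph is.

**Definition 5.1** $E(\cdot)$ is *locally priced* iff for every $r>0$ there is a compact set $\Pi\subset rB\times B$, projecting onto the first factor $rB$, such that $p$ is a price for $E(x)\cap rB$ whenever $(x,p)\in\Pi$.

For a constant map this agrees with Definition 3.1. We need two lemmas. The first uses the standard retraction between complementary subcomplexes.

**Lemma 5.1** *Let $G\subset K$ be semialgebraic sets, with $K$ compact, and let $\varepsilon>0$. There exist a compact set $\Pi\subset G$ and a continuous semialgebraic map $\psi:K\setminus\Pi\to K\setminus G$ with $|\psi(y)-y|\le\varepsilon$ for all $y$.*

*Proof* By the triangulation theorem [18, Theorem 9.2.1], a semialgebraic homeomorphism identifies $K$ with a finite simplicial complex in which $G$ is a union of open simplices. After subdividing, we may assume that the closed simplices have diameter at most $\varepsilon$ in $K$.

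Pass to the barycentric subdivision. Call a vertex white if it belongs to $G$, and black otherwise. An open simplex of the subdivision lies in the same original open simplex as one of its vertices, namely the barycenter of highest dimension. Hence the subcomplex $\Pi$ spanned by the white vertices lies in $G$, and the one spanned by the black vertices misses $G$.

For $y\notin\Pi$, define $\psi(y)$ by deleting the white barycentric coordinates of $y$ and renormalizing the black ones. The points $y$ and $\psi(y)$ lie in a common closed simplex. □

The second lemma is a form of a theorem of Levy [19]. We include a short proof.

**Lemma 5.2** *Let $S_1$ be finite and let $g:\Delta(S_1)\to[0,1]$ be continuous and semialgebraic. One can add finitely many ordinary players, each with strategy set $\{0,1\}$, so that the following holds. Whenever player 1 plays $\sigma$ and all added players play best replies, a designated one of them plays $1$ with probability $g(\sigma)$.*

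*Proof* Identify the mixed strategy of an added player with the probability of playing $1$. Consider two added players $y,w$ with payoffs $y(2w-1)$ and $wH$, where $H$ is multiaffine in the mixed strategies of the players other than $w$. At best replies,
$$H>0\ \Rightarrow\ y=1,\qquad H<0\ \Rightarrow\ y=0. \tag{3}$$
In particular, if $h\le1$ is multiaffine in the strategies of the players other than $y$ and $w$, the choice $H=h-y$ forces $y=\max(h,0)$.

Up to affine rescaling, added players can therefore copy strategies and compute sums, products and positive parts. Hence they can compute any function built from polynomials by maxima and minima.

Now introduce the designated player $y$. By the finiteness theorem [18, Theorem 2.7.2], a closed semialgebraic set is a finite union of sets defined by finitely many nonstrict polynomial inequalities. So the sets $\{(\sigma,y):y\ge g(\sigma)\}$ and $\{(\sigma,y):y\le g(\sigma)\}$ are the zero sets of nonnegative functions $H^+$ and $H^-$ of the above kind. Let added players compute $H=H^+-H^-$, and use this $H$ in the device (3) for $y$. Since $H$ has the sign of $g(\sigma)-y$, we get $y=g(\sigma)$. □

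**Theorem 5.1** *For a semialgebraic variable order set $E(\cdot)$ on $\mathbb R^n$, the following are equivalent.*

(a) *$E(\cdot)$ is locally priced.*

(b) *Every game in which each player uses $E(\cdot)$ or is ordinary has an equilibrium.*

(c) *Every two-player game in which one player uses $E(\cdot)$ and the other is ordinary has an equilibrium.*

(d) *Every finite game in which one player uses $E(\cdot)$ and all the others are ordinary has an equilibrium.*

*Proof* Assume (a), and take $r$ larger than twice the norm of every payoff. For a player using $E(\cdot)$, put $N_i(x)=\operatorname{conv}\{p:(x,p)\in\Pi\}$. For an ordinary player put $N_i(x)=\{1\}$. These maps have closed graphs and nonempty compact convex values, and $N_i(x)$ consists of prices for the relevant improvements at $x$.

The Kakutani–Glicksberg fixed point theorem [15] gives a profile $\sigma$ and vectors $p_i\in N_i(u_i(\sigma))$ such that each $\sigma_i$ maximizes $\langle p_i,u_i(\cdot,\sigma_{-i})\rangle$. This profile is an equilibrium. So (b) holds, and it implies (c) and (d).

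Suppose now that (a) fails for some $r$. By the Tarski–Seidenberg theorem, the set
$$G=\{(x,p)\in rB\times B:\ p\text{ is a price for }E(x)\cap rB\}$$
is semialgebraic. Apply Lemma 5.1 with $K=rB\times B$ and $\varepsilon=\frac14$. Since (a) fails, the projection of $\Pi$ omits some $x_0\in rB$. For $s\in B$, write $\psi(x_0,s)=(\xi(s),\pi(s))$. The maps $\xi,\pi$ are continuous and semialgebraic, and for every $s\in B$,
$$|\pi(s)-s|\le\tfrac14,\qquad\langle\pi(s),e\rangle\le0\ \text{ for some }e\in E(\xi(s))\cap rB. \tag{4}$$

Let $C=[-1,1]^n$. Player 1 chooses a pair $(a,z)$ of vertices of $C$ and receives
$$u_1=t+2ra+24r\,(n+1-\langle a,\beta\rangle)\,z .$$
The parameters $\beta\in C$ and $t\in\mathbb R^n$ will be supplied by the opponents.

For a mixed strategy $\sigma$ of player 1, let $\bar a$ be the mean of $a$, and put
$$s=\bar a/\max(1,|\bar a|),\qquad\beta(\sigma)=\pi(s).$$
Let $t(\sigma)$ be the value of $t$ for which the expected payoff of $\sigma$, at $\beta=\beta(\sigma)$, equals $\xi(s)$. Both $\beta(\sigma)$ and $t(\sigma)$ are continuous and semialgebraic.

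We claim that player 1 can improve on $\sigma$ when the parameters take these values. By Lemma 2.1, the gain set contains
$$2r(a'-\bar a)+24r\,\theta\,C\qquad\text{whenever }a'\in C\text{ and }\theta=\langle\bar a-a',\pi(s)\rangle\ge0. \tag{5}$$
Take $e$ as in (4).

- If $|\bar a|\le\frac12$, choose $a'=\bar a+e/(2r)\in C$. Then $\theta\ge0$, and the set (5) contains $e$.
- If $|\bar a|>\frac12$, choose $a'=0$. Then $\theta\ge|\bar a|(|s|-\frac14)\ge\frac18$, and the set (5) contains $-2r\bar a+3rC\supset rC\ni e$.

Since the current payoff is $\xi(s)$ and $e\in E(\xi(s))$, the claim follows.

It remains to force the parameters. To refute (c), let the opponent choose a point $\tau\in\Delta(S_1)$ as a pure strategy and receive the quadratic score $2\tau(a,z)-|\tau|^2$. Use $\beta(\tau)$ and $t(\tau)$ in $u_1$. The opponent's expected payoff is $|\sigma|^2-|\tau-\sigma|^2$, so the only best reply is the pure strategy $\tau=\sigma$. By the claim, there is no equilibrium.

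To refute (d), apply Lemma 5.2 to each of the $2n$ components of $(\beta(\sigma),t(\sigma))$, affinely rescaled to take values in $[0,1]$. Substitute the actions of the designated players, scaled back, for $(\beta,t)$ in $u_1$. The payoff $u_1$ is affine in $(\beta,t)$, and the players randomize independently. Hence the claim applies at every profile at which the added players play best replies. □

**Remark 5.1** (i) The implication (a) ⇒ (b) holds for every variable order set. The equivalence of (a), (b) and (c) holds, with the same proof, when $E(\cdot)$ is definable in an o-minimal expansion of the real field, since the triangulation theorem is available there [20, Chap. 8].

(ii) Without any regularity, each of (c) and (d) forces every single set $E(x_0)$ to be locally priced. Otherwise (4) holds for some $r$ with $\xi\equiv x_0$ and $\pi(s)=s$, and the rest of the proof applies.

For open graphs, the condition reduces to the convexity hypothesis used in [9].

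**Corollary 5.1** *Let $E(\cdot)$ have an open graph, not necessarily semialgebraic. Then each of (a)–(d) is equivalent to $0\notin\operatorname{conv}E(x)$ for all $x$.*

*Proof* Necessity follows from Remark 5.1. Conversely, let $\Pi$ consist of the pairs $(x,p)$, $x\in rB$, such that either $|p|=1$ and $p\ge0$ on $E(x)$, or $p=0$ and $E(x)=\emptyset$. This set is compact because the graph is open. It projects onto $rB$ by separation. Finally, a nonzero functional that is nonnegative on an open set is positive on it. Thus (a) holds. □

**Example 5.1** Prices at each point do not suffice in general. On $\mathbb R^2$, consider the preference of an agent with a subsistence threshold in the first criterion:
$$U(x)=x_1\ \text{ if }x_1<0,\qquad U(x)=\exp(x_1+x_2)\ \text{ if }x_1\ge0 .$$
The function $U$ is nondecreasing, quasiconcave and upper semicontinuous, so every nonempty compact set has an optimal point. The map $E(x)=\{e:U(x+e)>U(x)\}$ is semialgebraic. Each $E(x)$ has a price, namely $(1,0)$ if $x_1<0$ and $(1,1)$ otherwise.

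For $x_1<0$, however, $E(x)=\{e:e_1>0\}$, and every price for $E(x)\cap rB$ has $p_2=0$. A compact set $\Pi$ as in Definition 5.1 would therefore contain a pair $(0,p)$ with $p_2=0$. This $p$ vanishes at $(0,r)\in E(0)$. By Theorem 5.1, some finite game between this agent and ordinary players has no equilibrium.

## 6 Perspectives

Two questions remain open. In Theorem 4.3 the opponent may use any nonempty order set, whereas in Theorem 4.2 the opponent uses $E$ or is ordinary. We do not know whether, in infinite dimensions, local prices remain necessary against opponents who optimize only approximately.

The games of Sect. 5 use payoffs far from the region where prices fail. It would be useful to find the exact condition when outcomes are confined to a given convex set, such as the simplex of lotteries over finitely many prizes.

## 7 Conclusions

The positivity hypothesis of [1, Theorem 4.1], imposed on relatively compact subsets and without a sign restriction on the price, characterizes the order sets for which all games in the sense of Definition 2.2 have mixed equilibria. This holds in every Banach space, with no convexity, closedness or transitivity. When it fails, correlation does not restore existence in all games, and in finite dimensions neither does a generic choice of payoffs. For semialgebraic preferences facing ordinary opponents, the same conclusion about mixed equilibria holds with price fields of compact graph in place of constant prices.
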